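# The Limits of Trajectory Alignment: Width and Loss at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Yun (2023) show that gradient descent (GD) at the Edge of Stability can follow a bifurcation diagram that does not depend on the initialization, and stop at a sharpness within $O(1)$ of $2/\eta$, where $\eta$ is the step size. Under squared loss their theory covers a single neuron, and they ask whether it extends to larger networks. We prove that it fails at every width $m\ge2$. Consider a tanh network whose output weights have equal initial magnitude, with sharpness at the origin of the hidden layer up to 5% above $2/\eta$ (any factor above, if $m=2$). For almost every hidden layer, GD converges to a minimum whose sharpness is $\Omega(1/\eta)$ below $2/\eta$, by an amount that depends on the initialization. The proof uses a Lyapunov function in which the neurons repel each other. Near the threshold we compute the shortfall for general output weights. From a small initialization it is $3/2$ times the initial excess for equal weights, and about $\log m$ times for Gaussian weights. In contrast, for losses such as log-cosh we prove alignment for every model with a $\beta$-Lipschitz gradient and small $\beta\eta$, with error bounds of optimal order.

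## 1 Introduction

A large step size changes which minimum GD finds. Cohen et al. (2021) observe that the sharpness, meaning the largest eigenvalue of the loss Hessian, tends to settle near $2/\eta$. This is the *Edge of Stability* (EoS).

Song and Yun (2023) explain this behavior through *trajectory alignment*. In suitable coordinates $(p,q)$, the variable $p$ oscillates on the period-2 orbit of a one-dimensional map, while the control parameter $q$ drifts slowly to the bifurcation point. Different runs therefore follow one curve and end at nearly the same sharpness. They prove this for a two-layer linear network under Lipschitz losses and for one sigmoidal neuron under squared loss. They also find, in experiments with log-cosh loss, that wider networks align better. They leave squared loss on larger networks as an open direction.

We study how far these results extend in their setting of a single data point.

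**Motivating observations:** Take $f=y_1\tanh x_1+y_2\tanh x_2$ with loss $\frac12f^2$, and suppose $y_1=y_2$.

- If $x_1=x_2$, GD reproduces the single-neuron dynamics with step size $2\eta$.
- In general, one step changes $x_1-x_2$ by $\eta f^2(\tanh x_1-\tanh x_2)$. The neurons move apart whatever the sign of the residual.
- Along the period-2 branch, $\eta f^2$ is of order one. The separation is therefore fast, whereas the drift of the output weights takes order $1/\eta$ steps.
- Separation lowers the sharpness, because the neurons begin to saturate in opposite directions.

A second neuron thus gives GD a fast route to stability. We show that GD takes this route and overshoots the threshold.

### 1.1 Our contributions

- In Section 3.1, we prove a global lower bound for squared loss. The gap between $2/\eta$ and the limiting sharpness is $O(1)$ for one tanh neuron and $\Omega(1/\eta)$ at every larger width. Two independent initializations almost surely give different gaps. A change of coordinates cannot remove this obstruction.
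- In Section 3.2, we compute the gap near the threshold, for every width and every output layer with nonzero entries.
- In Section 4, we show that the loss is responsible for the failure. For log-cosh and similar losses, alignment holds for any smooth model, with error $O(\beta\eta|p|+\beta^2\eta^2)$. Neither term can be improved. In particular, the $O(\eta^2)$ accuracy known for fully-connected linear networks fails for a diagonal linear network with four parameters.

### 1.2 Related works

Ahn et al. (2023) and Zhu et al. (2023) prove that the limiting sharpness is close to $2/\eta$ in two-parameter models. Kreisler et al. (2023) study scalar linear networks through the sharpness of the gradient flow solution, a quantity that we borrow in Lemma A.5. Gan (2026a) extends the bifurcation-diagram analysis to a broad class of objectives $l(xy)$. Hofmann (2026) studies a hierarchy of solvable models built from scalar chains. Our Theorem 4.2 needs no product structure and no closed recursion for $(p,q)$. Slow passage through a period-doubling bifurcation is a classical subject (Baesens, 1991).

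Oscillations are known to move GD down the gradient of the sharpness (Damian et al., 2023). MacDonald et al. (2025) derive a normal form for this effect and prove local convergence rates near a flattest minimum; see also MacDonald and Vidal (2026). Gan (2026b) gives a local convergence theorem near a minimum of sharpness $2/\eta$ with a supercritical flip and a nonzero tangential sharpness gradient. Theorem 3.2 is global, and it bounds the limiting sharpness away from the threshold. Theorem 3.3 uses the same kind of two-step expansion as these works, at a point where the sharpness is *maximal* among the interpolating hidden layers.

Under squared loss, a rapid drop in sharpness is known as a catapult (Lewkowycz et al., 2020). It has been analyzed for quadratic and homogeneous models (Zhu et al., 2022; Meltzer et al., 2023). Our contribution is to prove that a catapult replaces alignment in the model where one neuron aligns, and to compute its size.

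Instability under splitting of a neuron is familiar for critical points (Fukumizu and Amari, 2000). Here it occurs for a periodic orbit. The pair term of our Lyapunov function is the log-gas interaction associated with hyperbolic Calogero–Sutherland systems, although we use no results about those systems.

## 2 Preliminaries

**Notations.** Vectors are bold, $t$ indexes time, and $i,j$ index neurons. A superscript $+$ denotes the next iterate. We write $\tau_i=\tanh x_i$ and $s_i=1-\tau_i^2$. The sharpness at $\mathbf\Theta$ is $\lambda_{\max}(\mathbf\Theta)$, and $\lambda^*$ is its value at the limit of GD. *Null* means of Lebesgue measure zero.

### 2.1 Problem settings

We run GD with step size $\eta$ on $\mathcal L(\mathbf\Theta)=\ell(f(\mathbf\Theta))$, where $f$ is the residual on one data point. Our main model is

$$f(\mathbf x,\mathbf y)=\sum_{i=1}^m y_i\tanh x_i, \tag{1}$$

with both layers trained. For $m=1$ and $\ell(p)=p^2/2$, this is the single-neuron model of Song and Yun.

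### 2.2 Reparameterization

Their canonical reparameterization is $(p,q)=\big(f,\ 2/(\eta\|\nabla f\|^2)\big)$. For one neuron under squared loss they use $(p,q)=\big(x,\ 2/(\eta y^2)\big)$. Both send a minimum of sharpness $\lambda$ to $(0,2/(\eta\lambda))$, and the bifurcation point is $(0,1)$.

For squared loss we keep their scaling. We fix $q_0\in(0,1)$, a unit vector $\mathbf a$ and a hidden layer $\mathbf x_0$, set

$$\mathbf y_0=\sqrt{K/\eta}\;\mathbf a,\qquad K=2/q_0,$$

and take $\eta$ small. The sharpness at $(\mathbf 0,\mathbf y_0)$ is $K/\eta>2/\eta$. With $\mathbf v=\sqrt\eta\,\mathbf y$ and $F=\sum_iv_i\tau_i$, GD becomes

$$x_i^+=x_i-Fv_is_i,\qquad v_i^+=v_i-\eta F\tau_i. \tag{2}$$

We have $\eta\mathcal L=F^2/2$. At a global minimum,

$$\eta\lambda_{\max}=\sum_iv_i^2s_i^2+\eta\sum_i\tau_i^2. \tag{3}$$

### 2.3 Bifurcation analysis

Setting $\eta=0$ in (2) gives the *frozen map*

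$$\Phi(\mathbf x)=\mathbf x-KG(\mathbf x)\nabla G(\mathbf x),\qquad G(\mathbf x)=\sum_ia_i\tau_i.$$

This is GD with step size $K$ on a network whose output layer is fixed at $\mathbf a$. Let $\mathcal M=\{G=0\}$ and $S(\mathbf x)=K\sum_ia_i^2s_i^2$.

For one neuron, alignment relies on a stable period-2 orbit $\{\pm x\}$ of $\Phi$. No such orbit is stable at a larger width.

**Lemma 2.1** (instability of the period-2 branch). *Suppose all $a_i\ne0$ and $\Phi(\mathbf x)=-\mathbf x\neq\mathbf 0$. Then $D\Phi^2(\mathbf x)$ has at least $m-1$ eigenvalues greater than $1$.*

*Proof.* The hypothesis says $2x_i=KGa_is_i$, so every $x_i\ne0$. It also gives

$$D\Phi(\pm\mathbf x)=\operatorname{diag}(1+4x_i\tau_i)-K\nabla G\nabla G^\top.$$

The quadratic form of this symmetric matrix exceeds that of the identity on $\nabla G^\perp$. The min-max principle gives $m-1$ eigenvalues above $1$, and $D\Phi^2(\mathbf x)$ is the square of the matrix. ∎

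The lemma does not say where GD goes instead. It could approach another cycle or a minimum of sharpness $2/\eta$. The next section addresses this.

## 3 Squared Loss: Alignment Stops at One Neuron

In this section $\ell(p)=p^2/2$, and the model and initialization are those of Section 2. The proofs are in Appendix A, except for that of Proposition 3.1, which is in Appendix B.

### 3.1 A global lower bound

We first record the one-neuron behavior.

**Proposition 3.1** (one neuron). *Let $m=1$ and $q_0\in[0.95,1)$. For all but countably many $x_0$, and all sufficiently small $\eta$, GD converges to a global minimum with $\lambda^*=2/\eta+O(1)$.*

Song and Yun prove a more precise statement for a class of sigmoids (their Theorem C.3). We include a proof because tanh does not meet condition (iv) of their Assumption C.2. That condition requires $\phi(z)\phi'(z)/z<1/2$ at the maximizer of $\phi\phi'$, and for $\phi=\tanh$ the value is about $0.58$.

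**Theorem 3.2** (two or more neurons). *Let $|a_i|=m^{-1/2}$ for all $i$. Suppose that $m=2$ and $q_0\in(0,1)$, or that $m\ge3$ and $q_0\in[0.95,1)$. There are an open set $\mathcal U\subset\mathbb R^m$ with null complement and an analytic function $Q:\mathcal U\to(1,\infty)$ with the following properties.*

*(i) For each $\mathbf x_0\in\mathcal U$ there are $C,\eta_0>0$ and $\gamma\in(0,1)$ such that, for all $\eta\le\eta_0$, GD converges to a global minimum and*

$$\eta\mathcal L(\mathbf\Theta_t)\le C\gamma^t,\qquad \left|\lambda^*-\frac{2}{\eta\,Q(\mathbf x_0)}\right|\le C.$$

*(ii) Every level set of $Q$ is null.*

The theorem covers almost every small $\mathbf x_0$, where the initial sharpness is above $2/\eta$. Three features of the one-neuron theory fail there.

- The gap $2/\eta-\lambda^*$ has order $1/\eta$, the largest possible order.
- The oscillation decays at a rate independent of $\eta$, so there is no slow phase.
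- Two hidden layers drawn independently from a density almost surely give limiting sharpnesses that differ by order $1/\eta$.

The first and third statements concern only the endpoint. Hence no reparameterization that sends minima to $(0,2/(\eta\lambda))$ can make the trajectories end at the bifurcation point, or at any other common point.

We have not optimized the constant $0.95$, but some restriction is needed for $m=3$. Every point of $\mathcal M$ then has a neuron with $|\tau_i|\le1/2$. So $S\ge3K/16$ on $\mathcal M$, and the frozen map has no stable minimum when $q_0<3/16$.

The main tool is the function

$$V(\mathbf x)=\sum_{i<j}\log|\sinh(x_i-x_j)|-\sum_i\log\cosh x_i, \tag{4}$$

where the signs of the neurons are normalized so that $a_i>0$. For $q_0\ge0.95$, after a finite transient, $V$ increases at every step of $\Phi$, including steps that increase the loss.

### 3.2 The size of the gap

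Now let $m\ge2$ and let $\mathbf a$ be any unit vector with nonzero entries. Let $\mathbf M$ be the compression of $\operatorname{diag}(a_i^2)$ to $\mathbf a^\perp$. It is positive definite. Write $\nu$ for its largest eigenvalue, and set $\kappa=\sum_ia_i^4$.

Take $\boldsymbol\xi=u_0\mathbf a+\mathbf w_0$ with $u_0\ne0$ and $\mathbf 0\ne\mathbf w_0\perp\mathbf a$. The function $E(\sigma)=2\mathbf w_0^\top\mathbf Me^{\sigma\mathbf M}\mathbf w_0$ increases strictly to infinity. Therefore

$$\int_0^{\sigma^*}e^{2\kappa\sigma/3}\,(E(\sigma)-1)\,d\sigma=2u_0^2 \tag{5}$$

has a unique solution $\sigma^*>0$, and $\rho(\boldsymbol\xi):=E(\sigma^*)-1$ is positive.

**Theorem 3.3** (rebound law). *Fix $\mathbf a$ and $\boldsymbol\xi$ as above, and let $q_0=1-\delta$ and $\mathbf x_0=\sqrt\delta\,\boldsymbol\xi$. For all small $\delta>0$ and all $\eta\le\eta_0(\delta)$, GD converges to a global minimum, and*

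$$\lim_{\delta\to0}\ \lim_{\eta\to0}\ \frac{2/\eta-\lambda^*}{\|\mathbf y_0\|^2-2/\eta}=\rho(\boldsymbol\xi).$$

*If $\mathbf w_0$ is not orthogonal to the top eigenspace of $\mathbf M$, then*

$$\lim_{b\to0}\rho(b\boldsymbol\xi)=\rho_0(\mathbf a):=\frac{3\nu}{2\kappa}.$$

The denominator is the excess sharpness at $\mathbf x=\mathbf 0$. For one neuron the same ratio tends to $0$, by Proposition 3.1.

**Corollary 3.4** (effect of width). *If $|a_i|=m^{-1/2}$ for all $i$, then $\rho_0=3/2$ for every $m\ge2$. If $\mathbf a$ is the direction of a standard Gaussian vector, then $\rho_0/\log m\to1$ in probability as $m\to\infty$.*

In this regime, a sharper start gives a flatter end. With Gaussian output weights, greater width increases the gap. The limit in $m$ is taken after the limits in Theorem 3.3.

## 4 Lipschitz Losses: Alignment for Every Smooth Model

We now use the canonical reparameterization and write $r(p)=\ell'(p)/p$. The proofs are in Appendix B.

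**Assumption 4.1.** *The loss $\ell$ is $C^4$, even and $1$-Lipschitz, with $\ell''>0$. Moreover, $r(0)=1$, $r''(0)<0$, and $r'<0$ on $(0,\infty)$.*

Both $\log\cosh p$ and $\sqrt{1+p^2}$ satisfy this assumption. Call $(p_0,q_0)$ *admissible* if $q_0\in(0,1)$ and the orbit of $p_0$ under $p\mapsto p-2\ell'(p)/q_0$ never hits $0$. For these two losses and each $q_0$, only countably many $p_0$ are excluded.

**Theorem 4.2** (alignment for smooth models). *Under Assumption 4.1, fix an admissible $(p_0,q_0)$ and $\underline q\in(0,q_0]$. There are constants $A,C_0,\epsilon_0>0$, depending only on $\ell,p_0,q_0,\underline q$, for which the following holds.*

*Run GD on any model $f$ from a point with coordinates $(p_0,q_0)$. Suppose that, up to time $T\le\infty$, the iterates satisfy $q_t\ge\underline q$ and lie in a convex set on which $\nabla f$ is $\beta$-Lipschitz. If $0<\epsilon:=\beta\eta\le\epsilon_0$, then for $C_0\log(1/\epsilon)\le t\le T$,*

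$$|p_t|\le A,\qquad \left|\frac{r(p_t)}{q_t}-1\right|\le A\big(\epsilon|p_t|+\epsilon^2\big).$$

The constants do not depend on the architecture or the number of parameters. For example, $f=m^{-1/2}\sum_i\pm\phi(x_i)$ with tanh or ELU activation has a bounded gradient and $\beta\le m^{-1/2}$ everywhere. At a fixed step size its alignment error is $O(m^{-1/2})$ for all later times. This agrees with the effect of width that Song and Yun observed.

The theorem also applies to the network of Section 3, with both layers trained and output weights of the same scale.

**Corollary 4.3** (tanh networks of any width). *Train (1) with a loss satisfying Assumption 4.1. Fix an admissible $(p_0,q_0)$ and $R>0$, and suppose $\eta\|\mathbf y_0\|^2\le R$ and $m\le1/\eta$. For all small $\eta$ we have $p_t\to0$ and*

$$\limsup_{t\to\infty}|\lambda_{\max}(\mathbf\Theta_t)-2/\eta|=O(1),$$

*uniformly in $m$.*

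The term $\epsilon^2$ in Theorem 4.2 is necessary. The two-layer linear network has $\beta=1$, and Song and Yun's Theorem 4.3 gives $(p_t,q_t)\to\big(0,\,1+\eta^2/(2|r''(0)|)+O(\eta^4)\big)$ for the two losses above. That network has no first-order error. The next result shows that a first-order error is unavoidable in general.

**Theorem 4.4** (optimality). *Under Assumption 4.1, let $f=x_1y_1+\frac12x_2y_2$, so that $\beta=1$. For every admissible $(p_0,q_0)$ and all small $\eta$, there are two initializations with these coordinates for which, respectively,*

$$\frac{r(p_t)}{q_t}-1=\pm\frac\eta4\,\ell'(p_t)\left(1+\frac{r(p_t)}{\ell''(p_t)}\right)+O(\eta^{3/2})$$

*whenever $C\log(1/\eta)\le t\le\eta^{-1/2}$. Here $C$ is independent of $\eta$, and $|p_t|$ stays bounded away from $0$ during this period.*

The two runs lie on opposite sides of the diagram. No fixed continuous first-order correction to the curve $q=r(p)$ describes both to accuracy $o(\eta)$.

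## 5 Conclusion

On a single data point, the reach of trajectory alignment depends on the loss. For the Lipschitz losses of Section 4 it extends to every model with small $\beta\eta$. For squared loss it fails once a tanh network has two neurons, and the initial excess of sharpness returns as a deficit of the same order.

Our global lower bound assumes output weights of equal initial magnitude and, for $m\ge3$, that $q_0\ge0.95$. For unequal weights our result is local. The optimal range of $q_0$ at each width, and an analogue of (4) for other activations, remain open.

## A Proofs for the Squared Loss

### A.1 Reduction to the frozen map

Let $\mathcal U$ be the set of $\mathbf x_0$ whose $\Phi$-orbit converges to a point $\mathbf x^*\in\mathcal M$ with $S(\mathbf x^*)<2$. Define $Q(\mathbf x_0)=2/S(\mathbf x^*)$.

**Lemma A.1.** *For any $\mathbf a$ and $q_0$, the set $\mathcal U$ is open, $Q$ is analytic, and conclusion (i) of Theorem 3.2 holds on $\mathcal U$.*

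*Proof.* Write (2) as $\mathbf z^+=\mathbf z-F(\mathbf z)\mathbf W(\mathbf z,\eta)$, where $\mathbf z=(\mathbf x,\mathbf v)$ and $\mathbf W=(\nabla_{\mathbf x}F,\eta\nabla_{\mathbf v}F)$. Then

$$F(\mathbf z^+)=\mu\,F(\mathbf z),\qquad \mu=1-\int_0^1\nabla F(\mathbf z-\sigma F\mathbf W)^\top\mathbf W\,d\sigma. \tag{6}$$

At $\mathbf z=(\mathbf x^*,\sqrt K\mathbf a)$ and $\eta=0$, we have $\mu=1-S(\mathbf x^*)\in(-1,1)$. On a complex neighborhood of this point all the maps are holomorphic, $|\mu|\le\gamma<1$, and $\|\mathbf z^+-\mathbf z\|\le C|F|$.

While an orbit stays in this neighborhood, its length is at most $C/(1-\gamma)$ times its initial value of $|F|$. Orbits from a smaller neighborhood therefore never leave, and they converge uniformly at a geometric rate. Their limit is thus holomorphic in $(\mathbf z,\eta)$.

The frozen orbit reaches the smaller neighborhood in finitely many steps. By continuity, so do the orbits of (2) for nearby initial points and small $\eta$. The right side of (3), evaluated at the limit, is therefore analytic in $(\mathbf x_0,\eta)$. It equals $S(\mathbf x^*)$ at $\eta=0$, so $\eta\lambda^*=S(\mathbf x^*)+O(\eta)$. ∎

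### A.2 Proof of Theorem 3.2

The symmetry $(x_i,y_i)\mapsto(-x_i,-y_i)$ lets us assume $a_i=m^{-1/2}$. The frozen map is then

$$x_i^+=x_i-\alpha s_i,\qquad \alpha=\frac Km\sum_i\tau_i,\qquad\text{and}\quad S=\frac Km\sum_is_i^2. \tag{7}$$

In this subsection $\mathbf x_t=\Phi^t(\mathbf x_0)$. Call the orbit *generic* if, for every $t$, we have $\alpha_t\ne0$ and the coordinates of $\mathbf x_t$ are distinct.

The map $\Phi$ is analytic and $\det D\Phi(\mathbf 0)=1-K\ne0$. Its critical set is therefore null, and preimages of null sets are null. In particular, almost every orbit is generic.

The proof has four steps. Lemma A.2 shows that $|\alpha_t|$ eventually stays below $0.6$. Lemma A.3 shows that $V$ then increases. Lemma A.4 deduces that the residuals are square-summable. Lemma A.5 shows that the limit is strictly below the threshold.

**Lemma A.2.** *If $q_0\in[0.95,1)$, every orbit satisfies $|\alpha_t|\le0.6$ for all large $t$.*

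*Proof.* By symmetry, consider $\alpha>0$. For one neuron, dropping its index, set

$$\Delta=\tanh x-\tanh(x-\alpha s)=\frac{s}{\coth(\alpha s)-\tau}>0.$$

Then $\alpha-\alpha^+$ is $K$ times the average of $\Delta$ over the neurons.

Suppose $\alpha\le1$, and put $z=\tau/s$. We use the inequality $\coth h\ge1/h+h/3-h^3/45$ for $h>0$ and the identity $s^{-2}=1+(1+s)z^2$. They give

$$\frac\alpha\Delta\ge1+(1+s)z^2-\alpha z+\frac{14}{45}\alpha^2.$$

If $z\notin(0,1)$, then $(1+s)z^2-\alpha z\ge0$. If $z\in(0,1)$, then $1-s=\tau^2<s^2$, so $s>0.6$ and $(1+s)z^2-\alpha z\ge-\alpha^2/6.4$. Since $14/45-1/6.4>0.15$,

$$\Delta\le\frac{\alpha}{1+0.15\alpha^2}\qquad(0<\alpha\le1).$$

For $\alpha\ge1$, we have $\Delta\le2\tanh(\alpha/2)\le2\tanh(1/2)\,\alpha<0.93\alpha$.

Thus $\Delta\le\alpha/1.054$ for all $\alpha\ge0.6$. Because $0.95\cdot1.054>1$, there is $\theta\in(0,1)$ with

$$-\theta\alpha\le\alpha^+<\alpha\qquad(\alpha\ge0.6).$$

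For $\alpha\le0.6$, we have $\alpha^+<\alpha$ and $-\alpha^+\le K\alpha/(1+0.15\alpha^2)-\alpha$. The last expression increases on $[0,0.6]$ and is below $0.6$ at the right endpoint. So the condition $|\alpha|\le0.6$ is preserved.

Suppose it is never reached. Then $|\alpha_t|$ decreases, and each sign change multiplies it by at most $\theta$. The sign is therefore eventually constant, say $\alpha_t>0.6$. Every coordinate then decreases by at least $0.6\operatorname{sech}^2x_{t,i}$ per step, so it tends to $-\infty$. This contradicts $\alpha_t>0$. ∎

**Lemma A.3** (Lyapunov function). *Let $m\ge2$ and $q_0\ge0.95$. If $\mathbf x$ has distinct coordinates and $|\alpha|\le0.6$, then*

$$V(\Phi(\mathbf x))-V(\mathbf x)\ge0.01\,\alpha^2\,\Sigma,\qquad \Sigma:=\sum_is_i.$$

*Proof.* For a pair $i<j$, let $d=x_i-x_j$ and $b=s_i-s_j=-(\tau_i-\tau_j)(\tau_i+\tau_j)$. The addition formulas give

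$$\sinh d=\frac{\tau_i-\tau_j}{\sqrt{s_is_j}},\qquad \coth d=\frac{1-\tau_i\tau_j}{\tau_i-\tau_j}.$$

Consequently,

$$-b\coth d=\tau_is_j+\tau_js_i,\qquad \frac{b^2}{\sinh^2d}=(\tau_i+\tau_j)^2s_is_j\le\frac{s_i+s_j}{2}. \tag{8}$$

The inequality uses $(\tau_i+\tau_j)^2\le2\tau_i^2+2\tau_j^2$ and $\tau_i^2s_i\le1/4$.

By Cauchy–Schwarz, $|b\coth d|\le|\tau_i|\sqrt{s_j}+\sqrt{s_i}\,|\tau_j|\le1$. Since $|\sinh z|\le|z|\cosh z$, it follows that for $|\sigma|<1$,

$$\frac{\sinh(d-\sigma b)}{\sinh d}=\cosh(\sigma b)-\coth d\,\sinh(\sigma b)\ge1-|\sigma|. \tag{9}$$

In particular, $h(\sigma)=V(\mathbf x-\sigma\mathbf s)$ is smooth on $(-1,1)$.

The key point is that its first derivative factorizes:

$$h'(0)=\sum_{i<j}(\tau_is_j+\tau_js_i)+\sum_i\tau_is_i=\Big(\sum_i\tau_i\Big)\Sigma=\frac{mq_0}{2}\,\alpha\Sigma.$$

For the second derivative, (8) and (9) give

$$-h''(\sigma)=\sum_{i<j}\frac{b^2}{\sinh^2(d-\sigma b)}+\sum_is_i^2\operatorname{sech}^2(x_i-\sigma s_i)\le\left(\frac{m-1}{2(1-|\sigma|)^2}+1\right)\Sigma.$$

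Finally,

$$\int_0^1\frac{1-u}{(1-0.6u)^2}\,du=\frac{\log2.5-0.6}{0.36}<0.88.$$

Taylor's formula with integral remainder yields

$$h(\alpha)-h(0)\ge\frac{\alpha^2\Sigma}{2}\big(0.95m-0.88(m-1)-1\big)=\frac{\alpha^2\Sigma}{2}(0.07m-0.12)\ge0.01\,\alpha^2\Sigma.\qquad∎$$

We next use the coordinate $\psi(x)=\int_0^x\cosh^2z\,dz$. Since $\psi'(x_i)s_i=1$, $\psi''(x)=\sinh2x$ and $|\alpha|\le K$, Taylor's theorem gives

$$|\psi(x_i^+)-\psi(x_i)+\alpha|\le e^{2K}\alpha^2s_i. \tag{10}$$

On bounded sets, more precisely,

$$\psi(x_i^+)=\psi(x_i)-\alpha+\alpha^2\tau_is_i+O(|\alpha|^3). \tag{11}$$

**Lemma A.4.** *Under the hypotheses of Theorem 3.2, every generic orbit is bounded, does not accumulate at $\mathbf 0$, and satisfies $\sum_t\alpha_t^2<\infty$.*

*Proof.* **Case 1: $q_0\ge0.95$.** Restart time so that $|\alpha_t|\le0.6$ for all $t\ge0$. Let $B_t=\sum_{n<t}\alpha_n^2\Sigma_n$. Constants below may depend on the orbit, but not on $t$.

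The term $\alpha$ in (10) cancels between neurons, so

$$|\psi(x_{t,i})-\psi(x_{t,j})|\le C(1+B_t).$$

The average of the $\tau_i$ has modulus at most $0.3$. Hence $\min_ix_{t,i}\le1$ and $\max_ix_{t,i}\ge-1$, and so $|\psi(x_{t,i})|\le C(1+B_t)$. Since $\psi$ grows exponentially,

$$|x_{t,i}|\le C+\tfrac12\log(1+B_t).$$

Also $V(\mathbf x)\le\sum_{i<j}|x_i-x_j|$. Lemma A.3 now gives

$$0.01B_t\le V(\mathbf x_t)-V(\mathbf x_0)\le C+C\log(1+B_t).$$

Thus $B_t$ is bounded, and so is the orbit. Then $\Sigma_t$ is bounded below, which gives $\sum_t\alpha_t^2<\infty$. The orbit stays away from $\mathbf 0$ because $V(\mathbf x_t)\ge V(\mathbf x_0)$, while $V\to-\infty$ at the origin.

**Case 2: $m=2$ and any $q_0$.** Choose $R>K$ with $\mathbf x_0\in[-R,R]^2$ and $K\operatorname{sech}^2(R-K)\le2$. We claim that this square is invariant.

By symmetry assume $\alpha\ge0$, so neither coordinate increases. We have $\alpha\le K$ and

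$$\alpha\le\tfrac K2(\tanh x_i+\tanh R)\le\tfrac K2(x_i+R).$$

If $x_i\ge K-R$, the first bound gives $x_i^+\ge-R$. Otherwise $s_i\le2/K$, and the second bound gives the same conclusion. This proves the claim.

The difference $d=x_1-x_2$ satisfies $d^+=d+q_0\alpha^2(\tau_1-\tau_2)$. So $|d_t|$ is nondecreasing and bounded, and $|d_t|\ge|d_0|>0$. On the square this bounds $|\tau_1-\tau_2|$ below. Summing the increments of $|d_t|$ gives $\sum_t\alpha_t^2<\infty$. ∎

The restriction of $S$ to $\mathcal M$ has no critical point other than the origin:

$$\nabla_{\mathcal M}S(\mathbf x)\ne\mathbf 0\qquad\text{for }\mathbf x\in\mathcal M\setminus\{\mathbf 0\}. \tag{12}$$

Indeed, $\partial_iS=-\frac{4K}m\tau_is_i^2$, and $\mathbf s$ is normal to $\mathcal M$. At a critical point, $\tau_is_i$ is independent of $i$. All $\tau_i$ then have the same sign and sum to zero, so they vanish.

**Lemma A.5.** *A generic orbit with the properties in Lemma A.4 converges to a point $\mathbf x^*\in\mathcal M$ with $S(\mathbf x^*)<2$.*

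*Proof.* For each $\mathbf x$, there is exactly one point $\pi(\mathbf x)\in\mathcal M$ obtained by adding a common constant to all the $\psi(x_i)$. This follows from strict monotonicity of $\sum_i\tau_i$ in that constant. The map $\pi$ is smooth by the implicit function theorem. At a point of $\mathcal M$, its derivative fixes the tangent space and annihilates $\mathbf s$, so it is the orthogonal projection onto the tangent space.

By (10), all differences $\psi(x_{t,i})-\psi(x_{t,j})$ converge. Since $\alpha_t\to0$, all limit points of the orbit lie in $\mathcal M$. They have the same differences, so they coincide. Thus $\mathbf x_t\to\mathbf x^*\in\mathcal M\setminus\{\mathbf 0\}$.

Let $\hat S=S\circ\pi$. By (11), $\pi(\mathbf x^+)=\pi(\tilde{\mathbf x})$ for a point

$$\tilde{\mathbf x}=\mathbf x-\frac m{4K}\alpha^2\nabla S(\mathbf x)+O(|\alpha|^3).$$

Therefore

$$\hat S(\mathbf x_{t+1})-\hat S(\mathbf x_t)=-\frac m{4K}\alpha_t^2\Big(\|\nabla_{\mathcal M}S(\mathbf x^*)\|^2+o(1)\Big).$$

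By (12), $\hat S(\mathbf x_t)$ eventually decreases to $S(\mathbf x^*)$.

By (6), $\alpha^+=\mu(\mathbf x)\alpha$, where $\mu$ is smooth and equals $1-S$ on $\mathcal M$. If $S(\mathbf x^*)>2$, the nonzero sequence $|\alpha_t|$ eventually increases, which is impossible.

Suppose $S(\mathbf x^*)=2$. Then $l_t:=\log(\hat S(\mathbf x_t)-1)\ge0$ for large $t$. Near $\mathbf x^*$, the functions $\log(-\mu)$ and $\log(\hat S-1)$ agree on $\mathcal M=\{\alpha=0\}$. Hence

$$\log(-\mu(\mathbf x_t))=l_t+\chi(\mathbf x_t)\alpha_t$$

for a smooth function $\chi$. This implies $\alpha_t+\alpha_{t+1}=O(|\alpha_t|l_t+\alpha_t^2)$. Also $\chi(\mathbf x_{t+1})-\chi(\mathbf x_t)=O(|\alpha_t|)$. Adding two consecutive steps, we obtain for large $t$

$$\log\left|\frac{\alpha_{t+2}}{\alpha_t}\right|\ge l_t+l_{t+1}-C|\alpha_t|l_t-C\alpha_t^2\ge-C\alpha_t^2.$$

The right side is summable, so $\alpha_t$ cannot tend to zero. This contradiction gives $S(\mathbf x^*)<2$. ∎

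*Proof of Theorem 3.2.* By Lemmas A.4 and A.5, $\mathcal U$ contains the initial point of every generic orbit. Its complement is therefore null, and Lemma A.1 gives (i).

For (ii), take $\mathbf x^*\in\mathcal M$ with $S(\mathbf x^*)<2$. It is nonzero because $S(\mathbf 0)=K>2$. On a ball around $\mathbf x^*$, the function $Q$ is analytic and equals $2/S$ along $\mathcal M$. By (12) it is nonconstant, so its level sets in that ball are null.

Countably many such balls cover all these points $\mathbf x^*$, and every orbit from $\mathcal U$ enters one of them. Since $Q\circ\Phi=Q$, each level set of $Q$ is a countable union of iterated preimages of null sets. It is therefore null. ∎

### A.3 Proof of Theorem 3.3

We approximate two steps of $\Phi$ by a differential equation, solve that equation, and then control the infinite tail of the orbit.

**Step 1: the limiting equation.** Put $\mathbf z=\mathbf x/\sqrt\delta=u\mathbf a+\mathbf w$ with $\mathbf w\perp\mathbf a$, and

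$$G_\delta(\mathbf z)=\delta^{-1/2}G(\sqrt\delta\,\mathbf z)=u-\frac\delta3\sum_ia_iz_i^3+O(\delta^2).$$

All expansions hold, together with their derivatives, uniformly on bounded sets. The frozen map is $\mathbf z^+=\mathbf z-\nabla(\frac K2G_\delta^2)$, and

$$\tfrac K2G_\delta^2=u^2+\delta J+O(\delta^2),\qquad J=u^2-\tfrac23u\sum_ia_iz_i^3.$$

With the reflection $\mathbf R=\mathbf I-2\mathbf a\mathbf a^\top$, this gives $\mathbf z^+=\mathbf R\mathbf z-\delta\nabla J(\mathbf z)+O(\delta^2)$. Hence

$$\mathbf z^{++}=\mathbf z-2\delta\,\mathbf R\nabla\bar J(\mathbf z)+O(\delta^2),$$

where

$$\bar J=\tfrac12(J+J\circ\mathbf R)=u^2-\tfrac23\kappa u^4-2u^2\mathbf w^\top\mathbf M\mathbf w.$$

Up to $O(\delta^2)$, this is an Euler step of length $2\delta$ for

$$\dot u=u\left(2-\tfrac83\kappa u^2-4\mathbf w^\top\mathbf M\mathbf w\right),\qquad \dot{\mathbf w}=4u^2\mathbf M\mathbf w. \tag{13}$$

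**Step 2: its solution.** Define

$$U(\sigma)=e^{-2\kappa\sigma/3}\left(u_0^2-\frac12\int_0^\sigma e^{2\kappa\sigma'/3}(E(\sigma')-1)\,d\sigma'\right).$$

Let $\sigma$ solve $\dot\sigma=8U(\sigma)$, starting from $0$. Differentiation shows that $u^2=U(\sigma)$ and $\mathbf w=e^{\sigma\mathbf M/2}\mathbf w_0$ give the solution of (13) from $\boldsymbol\xi$.

By (5), $U$ is positive on $[0,\sigma^*)$ and vanishes at $\sigma^*$. The solution therefore tends to $\mathbf z^*=e^{\sigma^*\mathbf M/2}\mathbf w_0\in\mathbf a^\perp$. Writing $\rho=\rho(\boldsymbol\xi)$, we have $2\sum_ia_i^2(z_i^*)^2=1+\rho$.

Fix $b>0$. By convergence of Euler's method on finite time intervals, for all small $\delta$ the frozen orbit comes within $b$ of $\mathbf z^*$.

**Step 3: the tail.** We have

$$S(\sqrt\delta\,\mathbf z)=2+2\delta\Big(1-2\sum_ia_i^2z_i^2\Big)+O(\delta^2). \tag{14}$$

Let $g=G_\delta(\mathbf z)$. Since $\nabla^2G_\delta=O(\delta)$, we have $g^+=g\,(1-S+O(\delta|g|))$. On a small fixed ball around $\mathbf z^*$, for all small $\delta$, it follows that

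$$|g^+|\le(1-\rho\delta)|g|.$$

On bounded sets we also have $\|\mathbf w^+-\mathbf w\|\le C\delta|g|$ and $|u-g|\le C\delta$.

Start within $b$ of $\mathbf z^*$. Up to and including a first exit from the ball, these estimates give

$$|u|\le b+2C\delta,\qquad \|\mathbf w-\mathbf z^*\|\le b+C(b+C\delta)/\rho.$$

For small $b$ and $\delta$ there is therefore no exit. The steps are $O(|g|)$ and hence summable, so the orbit converges to a zero of $G_\delta$ within $O(b+\delta)$ of $\mathbf z^*$.

As $b$ is arbitrary, (14) shows that the limiting value of $S$ is $2-2\rho\delta+o(\delta)$. Lemma A.1 and $K-2=2\delta+O(\delta^2)$ prove the first claim.

**Step 4: small initializations.** Replacing $\boldsymbol\xi$ by $b\boldsymbol\xi$ multiplies $E$ and $u_0^2$ by $b^2$. The corresponding root satisfies $b^2E(\sigma^*)>1$, so $\sigma^*\to\infty$ as $b\to0$. By the assumption on $\mathbf w_0$, $E(\sigma)\sim Ce^{\nu\sigma}$ with $C>0$. Dividing (5) by $e^{2\kappa\sigma^*/3}$ gives

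$$\frac{b^2E(\sigma^*)}{\nu+2\kappa/3}\,(1+o(1))=\frac{3}{2\kappa}+o(1).$$

Hence $\rho(b\boldsymbol\xi)=b^2E(\sigma^*)-1\to3\nu/(2\kappa)$. ∎

### A.4 Proof of Corollary 3.4

For equal magnitudes, $\nu=\kappa=1/m$.

Now let $\mathbf a=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. By Cauchy interlacing, $\|\mathbf g\|^2\nu$ lies between the two largest values of $g_i^2$. Both are $(2+o(1))\log m$ in probability. The law of large numbers gives $\|\mathbf g\|^2/m\to1$ and $m\kappa\to3$. Thus $3\nu/(2\kappa\log m)\to1$. ∎

## B Proofs for the Alignment Bounds

### B.1 A tracking lemma

The following lemma concerns only real sequences. We apply it with $k_t=2/q_t$. Its third hypothesis expresses that two steps nearly cancel when $p_{t+1}\approx-p_t$.

**Lemma B.1.** *Let $\ell$ be even and $C^4$, with $r(0)=1$, $r''(0)<0$, and $r'<0$ on $(0,\infty)$. Suppose $\ell''>0$ on $[0,\bar P]$ and $\bar k\,r(\bar P)<2$. Let $(p_t,k_t)_{t\le T}$ satisfy $0\le k_t\le\bar k$ and, whenever the indices are at most $T$,*

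$$|p_{t+1}-p_t+k_t\ell'(p_t)|\le B\epsilon p_t^2, \tag{H1}$$

$$|k_{t+1}-k_t|\le B\epsilon|p_t|, \tag{H2}$$

$$|k_{t+2}-k_t|\le B\epsilon\big(|p_t+p_{t+1}|+\epsilon p_t^2\big). \tag{H3}$$

*Suppose also that the orbit of $p_0$ under $p\mapsto p-k_0\ell'(p)$ converges in modulus to some $\hat P>0$ with $k_0r(\hat P)=2$. Then, for $\epsilon\le\epsilon_0$ and $C_0\log(1/\epsilon)\le t\le T$,*

$$|p_t|\le\bar P,\qquad |k_tr(p_t)-2|\le C_1\epsilon(|p_t|+\epsilon).$$

*The constants depend only on $\ell,\bar P,\bar k,B,p_0,k_0$.*

*Proof.* Write $P_t=|p_t|$, $e_t=k_tr(p_t)-2$, and

$$\omega(P)=-\frac{2Pr'(P)}{r(P)}=2-\frac{2\ell''(P)}{r(P)}.$$

On $[0,\bar P]$, the function $\omega(P)/P^2$ is continuous and positive, and $2-\omega$ is bounded away from zero. If $P_t=0$, both sequences are constant from then on, so we may assume $P_t>0$ in the estimates below.

**Step 1: two-step estimates.** Abbreviate $P=P_t$, $e=e_t$ and $\omega=\omega(P)$. Suppose $|e|\le\bar e$, and let $o(1)$ denote terms that vanish uniformly as $\bar e,\epsilon\to0$. For small $\bar e$, the bound $r(P)\ge(2-\bar e)/\bar k$ keeps $P$ a fixed distance below $\bar P$.

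By (H1),

$$P_{t+1}-P=Pe+O(\epsilon P^2),\qquad |p_t+p_{t+1}|=O(P|e|+\epsilon P^2).$$

For $P'=(1+o(1))P$, the mean value theorem gives

$$k_t\big(r(P')-r(P)\big)=-(1+o(1))\,\omega\,\frac{P'-P}{P}. \tag{15}$$

Using (15) with (H2), and then (H1) again, we get

$$e_{t+1}=(1-\omega+o(1))e+O(\epsilon P), \tag{16}$$

$$P_{t+2}-P=(2-\omega+o(1))Pe+O(\epsilon P^2). \tag{17}$$

In particular $P_{t+1},P_{t+2}\le\bar P$. Combining (15), (17) and (H3) gives

$$e_{t+2}=\big[1-(1+o(1))\omega(2-\omega)\big]e+O\big(\epsilon P|e|+\epsilon P^3+\epsilon^2P^2\big). \tag{18}$$

The product $\omega(2-\omega)$ lies between a positive multiple of $P^2$ and $1$. So we can fix $\bar e$ and constants $c,C>0$ such that, for all small $\epsilon$,

$$|e_{t+2}|\le(1-cP^2)|e|+C\epsilon P\big(|e|+P^2+\epsilon P\big). \tag{19}$$

**Step 2: an invariant region.** Choose $A$ large, set $N=2(2C+3A)/c$, and then take $\epsilon$ small. We claim that

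$$\mathcal T=\big\{(P,e):\ 0\le P\le\bar P,\ \ -A\epsilon\max(P,\,2N\epsilon-P)\le e\le A\epsilon P\big\}$$

is preserved by two steps. It contains all pairs with $P\le\bar P$ and $|e|\le A\epsilon P$.

If $|e|\le A\epsilon P/2$, then (19) gives $|e_{t+2}|\le\frac34A\epsilon P\le A\epsilon P_{t+2}$, as required.

Otherwise $\epsilon P<2|e|/A$. For large $A$, (17) and (19) then give

$$|e_{t+2}|\le\big(1-\tfrac c2P^2+2C\epsilon P\big)|e|,\qquad |P_{t+2}-P|\le3P|e|. \tag{20}$$

We distinguish two cases.

*Case 1: $P\ge N\epsilon$.* Here $|e|\le A\epsilon P$. By (20) and the choice of $N$,

$$|e_{t+2}|\le(1-3A\epsilon P)A\epsilon P\le A\epsilon P_{t+2}.$$

*Case 2: $P<N\epsilon$.* Now $\omega$ is small. By (17) and (18), both $P_{t+2}-P$ and $e_{t+2}$ have the sign of $e$, and $|P_{t+2}-P|\ge P|e|$. With $A\ge2C$, (20) gives

$$|e_{t+2}|\le|e|+A\epsilon|P_{t+2}-P|.$$

If $e>0$, this yields $0<e_{t+2}\le A\epsilon P_{t+2}$. If $e<0$, it yields $0<-e_{t+2}\le A\epsilon(2N\epsilon-P_{t+2})$. The claim follows.

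**Step 3: entering the region.** Fix a small $b>0$. By (H1), (H2) and the last hypothesis, there is a time $t_0$, independent of $\epsilon$, such that $|e_{t_0}|+|P_{t_0}-\hat P|\le b$ for all small $\epsilon$.

From then on, (20) applies at every second step as long as $|e|>A\epsilon P$ and $P\ge\hat P/2$. It contracts $|e|$ by a factor at most $1-c\hat P^2/16$. The total change of $P$ over these steps is $O(b/\hat P^2)$, so $P\ge\hat P/2$ persists if $b$ is small. The sequence thus enters $\mathcal T$ within $O(\log(1/\epsilon))$ steps.

Step 2 gives the conclusion at every second time thereafter, and (16) gives it at the remaining times. ∎

### B.2 Proof of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Let $\mathbf g_t=\nabla f(\mathbf\Theta_t)$, $k_t=\eta\|\mathbf g_t\|^2$, $\bar k=2/\underline q$, and $\ell'_t=\ell'(p_t)$. Since $r\to0$ at infinity, we can choose $\bar P$ with $\bar kr(\bar P)<2$.

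We have $0<\ell''\le r\le1$, so $|\ell'_t|\le|p_t|$ and $|\ell'_t+\ell'_{t+1}|\le|p_t+p_{t+1}|$. Also

$$\|\mathbf\Theta_{t+1}-\mathbf\Theta_t\|\le\sqrt{\eta\bar k}\,|p_t|,\qquad |k_n-k_t|\le2\beta\sqrt{\eta\bar k}\,\|\mathbf\Theta_n-\mathbf\Theta_t\|.$$

The first bound and Taylor's theorem give (H1). The two bounds together give (H2). For (H3), write

$$\mathbf\Theta_{t+2}-\mathbf\Theta_t=-\eta(\ell'_t+\ell'_{t+1})\mathbf g_{t+1}-\eta\ell'_t(\mathbf g_t-\mathbf g_{t+1}).$$

Its norm is at most $\sqrt{\eta\bar k}\,(|p_t+p_{t+1}|+\epsilon p_t^2)$. All three hypotheses hold with $B=2\bar k$.

It remains to check the scalar orbit. Up to sign, it is an orbit of $p\mapsto p-Z'(p)$, where $Z(p)=p^2-k_0\ell(p)$. The function $Z$ is coercive and $Z''<2$, so each step strictly decreases $Z$ unless $Z'(p)=0$. All limit points are therefore critical points with the same value of $Z$.

The critical points are $0$ and $\pm\hat P$, where $r(\hat P)=q_0$, and $Z(\pm\hat P)<Z(0)$. The point $0$ has multiplier $k_0-1>1$, so an orbit can converge to it only by hitting it. Admissibility excludes this. Lemma B.1 now applies, and $r(p_t)/q_t-1=e_t/2$. ∎

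*Proof of Corollary 4.3.* Since $\eta m\le1$ and $(\ell'_t)^2\le p_t\ell'_t$,

$$\|\mathbf y_{t+1}\|^2=\|\mathbf y_t\|^2-2\eta p_t\ell'_t+\eta^2(\ell'_t)^2\sum_i\tau_{t,i}^2\le\|\mathbf y_t\|^2-\eta p_t\ell'_t.$$

Hence $\sum_tp_t\ell'_t<\infty$ and $p_t\to0$. The iterates stay in the convex set $\{\eta\|\mathbf y\|^2\le R\}$. On this set $\eta\|\nabla f\|^2\le R+1$ and $\|\nabla^2f\|\le1+\sqrt{R/\eta}$.

Theorem 4.2 applies with $\epsilon=O(\sqrt\eta)$ and gives $\limsup_t|k_t-2|=O(\eta)$. Finally, $\nabla^2\mathcal L=\ell''\nabla f\nabla f^\top+\ell'\nabla^2f$, so $\lambda_{\max}(\mathbf\Theta_t)-k_t/\eta\to0$. ∎

### B.3 Proof of Theorem 4.4

Let $\mathbf H=\nabla^2f$ and $h_t=\mathbf g_t^\top\mathbf H\mathbf g_t/\|\mathbf g_t\|^2$. Initialize at $(x_1,y_1,x_2,y_2)=(X,\pm X,Y,\mp Y)$, where

$$\pm(X^2-Y^2/2)=p_0,\qquad 2X^2+Y^2/2=k_0/\eta.$$

These equations are solvable for small $\eta$, and

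$$h_0=\pm\frac{2X^2-Y^2/4}{2X^2+Y^2/2}=\pm\frac12+O(\eta).$$

Set $h=\pm1/2$ accordingly.

Since $\mathbf g_{t+1}=(\mathbf I-\eta\ell'_t\mathbf H)\mathbf g_t$ and $|\ell'_t|\le1$, we have $k_t=k_0+O(\sqrt\eta)$ and $h_t=h+O(\sqrt\eta)$ for $t\le\eta^{-1/2}$. Theorem 4.2 applies on this time interval. After $O(\log(1/\eta))$ steps it gives $e_t=O(\eta)$, and hence $P_t=\hat P+O(\sqrt\eta)$.

As $f$ is quadratic,

$$p_{t+1}=p_t-k_t\ell'_t+\tfrac12\eta h_tk_t(\ell'_t)^2,\qquad k_{t+1}=k_t\big(1-2\eta h_t\ell'_t+O(\eta^2)\big).$$

The first identity gives $P_{t+1}/P_t=1+e_t-\eta h_t\ell'_t+O(\eta^2)$ and $\ell'_{t+1}=-\ell'_t+O(\eta)$. With $\omega=\omega(\hat P)\in(0,2)$, we obtain

$$e_{t+1}=(1-\omega)e_t-(4-\omega)\eta h\ell'_t+O(\eta^{3/2}).$$

Therefore $\tilde e_t=e_t-\frac{4-\omega}{2-\omega}\eta h\ell'_t$ satisfies

$$\tilde e_{t+1}=(1-\omega)\tilde e_t+O(\eta^{3/2}).$$

After another $O(\log(1/\eta))$ steps, $\tilde e_t=O(\eta^{3/2})$. The theorem follows from $\frac{4-\omega}{2-\omega}=1+r(\hat P)/\ell''(\hat P)$ and $r(p_t)/q_t-1=e_t/2$. ∎

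### B.4 Proof of Proposition 3.1

Set $p=x$ and $k=\eta y^2$, and use the auxiliary function $\ell(p)=\frac12\tanh^2p$. GD becomes

$$p^+=p-k\ell'(p),\qquad k^+=k(1-\eta\tanh^2p)^2.$$

With $\tau=\tanh p$, we have $r(p)=(1-\tau^2)\tau/p\le1-\tau^2$ and $\ell''(p)=(1-\tau^2)(1-3\tau^2)$. The conditions on $\ell$ in Lemma B.1 hold with $\bar k=K$ and $\tanh\bar P=1/2$.

We also have $|p^+|\le K|p|$ and $|k^+-k|\le2K\eta\min(|p|,p^2)$. So (H1)–(H3) hold with $\epsilon=\sqrt\eta$.

Let $r(\hat P)=q_0$. On $[0,\hat P]$ we have $\tau^2\le0.05$, so $K\ell''>1$. The map $P\mapsto|K\ell'(P)-P|$ is therefore increasing on this interval, and it moves each $P\in(0,\hat P)$ up toward $\hat P$. It strictly decreases every $P>\hat P$. Every orbit that avoids $0$ thus converges in modulus to $\hat P$. By analyticity, only countably many initial points have orbits that hit $0$.

Lemma B.1 now gives $|p_t|\le\bar P$ and

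$$|k_tr(p_t)-2|\le C_1\big(\sqrt\eta\,|p_t|+\eta\big)$$

for all large $t$. In particular, the nonincreasing sequence $k_t$ stays above $1$. Its recursion then forces $\sum_t\tanh^2p_t<\infty$, so $p_t\to0$ and $y_t$ converges. Passing to the limit gives $|\eta\lambda^*-2|\le C_1\eta$. ∎
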